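# A SHARP FREQUENCY CRITERION FOR LOW-DIMENSIONAL TURNPIKES IN BOLZA PROBLEMS WITH LINEAR EQUATIONS AND NONCONVEX INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable linear equation in $R^n$ and a nonconvex integrand which grows quadratically, has a Lipschitz gradient and is strongly convex in the control. Suppose that the circle criterion for the optimality system holds on a line $\operatorname{Re}s=\lambda>0$, and that the linear part of this system has $2p$ eigenvalues in the strip $|\operatorname{Re}s|<\lambda$. We prove that the global turnpike is then a compact invariant set of a Lipschitz differential equation in $R^p$, whatever $n$ is. The constant in the criterion and the dimension $p$ are best possible. If $p\le1$, a steady state is optimal in the long run. If $p\le 2$, a steady or periodic pair is optimal, and after a generic small smooth perturbation it is the whole turnpike. In that case we describe the approximate solutions of long Bolza problems up to the end points. A second reduction theorem, under a similar frequency inequality, covers exponentially stable compact semigroups with bounded convex control constraints and nonsmooth control costs.

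2020 *Mathematics Subject Classification.* 49J15, 49N20, 37J51, 93C80.

*Key words and phrases.* Bolza problem, circle criterion, nonconvex integrand, Poincaré–Bendixson theorem, storage function, turnpike property.

## 1. Introduction

Zaslavski [20, 21] described the approximate solutions of Lagrange and Bolza problems with a controllable linear equation and a nonconvex integrand on long intervals. His description rests on assumptions (A2) and (A3) of [21]: a unique steady state realizes the minimal long-run average cost, and all good trajectories converge to it. These are statements about the unknown solutions, and they can fail. We ask how they can be deduced from the data, and what replaces them when they fail.

For a planar state space the answer is classical. Steady or periodic operation is always optimal, as shown by Leizarowitz and Mizel [10] for second order variational problems and by Artstein and Bright [2] for planar control systems; see also [12]. In higher dimensions this is false. There one has local theorems near a steady state [3, 17], which do not identify the global optimum [18, Section 3.4]. Du, Su and Thieullen [4] recently proved that a Tonelli Lagrangian with a $C^2$-generic potential has a steady or periodic Aubry set. Their theorem does not apply to a given integrand, to smoother topologies or to underactuated equations. In this paper we give an explicit inequality which bounds the dimension of the global turnpike of a given integrand.

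Consider the controllable system

$$x'(t)=Ax(t)+Bu(t),\qquad x(t)\in R^n,\ u(t)\in R^m. \tag{1.1}$$

A *pair* on an interval is a solution $z=(x,u)$ of (1.1) with $x$ locally absolutely continuous and $u\in L^2_{loc}$. Indices on $z$ are inherited by $x$ and $u$. For $f:R^{n+m}\to R^1$ put

$$I^f(T_1,T_2,z)=\int_{T_1}^{T_2}f(z(t))\,dt,\qquad \mu(f)=\inf_z\,\liminf_{T\to\infty}T^{-1}I^f(0,T,z),$$

$$J^f(T_1,T_2,z)=I^f(T_1,T_2,z)-(T_2-T_1)\mu(f).$$

A pair on $[0,\infty)$ is *good* if $J^f(0,T,z)$ is bounded. A pair is *minimal* if on each compact subinterval it minimizes $I^f$ among pairs with the same end states. A periodic pair is *optimal* if its mean cost is $\mu(f)$. Constant pairs count as periodic. The Bolza problem is

$$(P)\qquad I^f(0,T,z)+h(x(0),x(T))\to\min,\quad z\text{ a pair on }[0,T].$$

Our first assumption is one of growth and regularity.

**(B1)** $f\in C^1$, $\nabla f$ is Lipschitz, and there are $a,a_0>0$ such that $f(z)\ge a|z|^2-a_0$ and $u\mapsto f(x,u)-a|u|^2$ is convex for every $x$.

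Let $Q$ be a symmetric matrix of order $n+m$ with positive definite block $Q_{uu}$. Put

$$E(s)=(A-sI,\ B),\qquad \mathcal M(s)=\begin{pmatrix}Q&E(-s)^T\\ E(s)&0\end{pmatrix},$$

and let $\Gamma(s)$ be the upper left block of order $n+m$ of $\mathcal M(s)^{-1}$. Note that $\mathcal M(-s)=\mathcal M(s)^T$. Taking the Schur complement of $Q_{uu}$ shows that $\det\mathcal M$ is an even polynomial of degree $2n$ and that $\mathcal M(s)^{-1}$ is bounded at infinity. The zeros of $\det\mathcal M$ are the eigenvalues of the Hamiltonian matrix of $(A,B,Q)$.

**(B2)** For some such $Q$, some matrix $C$ and some $C^1$ function $W$ with $1$-Lipschitz gradient,

$$f(z)=\tfrac12\langle Qz,z\rangle+W(Cz),$$

and there is $\lambda>0$ such that $\det\mathcal M$ has no zero on $\operatorname{Re}s=\lambda$ and

$$\sup_{\operatorname{Re}s=\lambda}\|C\,\Gamma(s)\,C^T\|<1. \tag{1.2}$$

We say that (B2) holds *with index $p$* if $\det\mathcal M$ has $2p$ zeros, counted with multiplicity, in the strip $|\operatorname{Re}s|<\lambda$. The assumption bounds the second derivative of $f$ in terms of a spectral gap. It refers to no steady state and puts no bound on the size of the trajectories.

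**Example 1.1.** Let $f=\frac12|u|^2+V(x)$ satisfy (B1), with $\nabla V$ $\beta$-Lipschitz. Take $Q=\operatorname{diag}(0,I)$ and $C=\sqrt\beta\,(I,0)$, and put $G(s)=(sI-A)^{-1}B$. Then

$$C\Gamma(s)C^T=\beta\,G(s)G(-s)^T,\qquad \det\mathcal M(s)=\pm\det(sI-A)\det(sI+A).$$

So $p$ is the number of eigenvalues of $A$ in the strip, and (B2) always holds with $p=n$ for large $\lambda$. Suppose that $A$ is normal, with eigenvalues of real parts $-d_j$, where $0\le d_1\le\dots\le d_n$. Taking $\lambda=(d_p+d_{p+1})/2$, we obtain (B2) with index $p$ whenever

$$4\beta\|B\|^2<d_{p+1}^2-d_p^2. \tag{1.3}$$

**Remark 1.2.** Inequality (1.2) survives if the rows of $\epsilon I$ are appended to $C$, with $\epsilon$ small. Hence we may assume that $C$ is injective. For the same reason, (B1) and (B2) hold for $f+V$, with the same index, whenever $V$ is small in the uniform $C^2$ norm on $R^{n+m}$.

Frequency inequalities on a shifted line were introduced by R. A. Smith [16] to extend the Poincaré–Bendixson theorem to differential equations in $R^n$. They also underlie inertial manifold theory [15] and dominance theory [7]. Such methods, or local center manifold theory [14], would reduce the optimality system to dimension $2p$. For $p=2$ this leaves a Hamiltonian system in $R^4$, which can be chaotic [9]. We show that global optimality halves the dimension, with no loss in the constant.

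The proof builds on the cut-and-paste argument of [10] and of Mather's graph theorem [13]. That argument exchanges two trajectories at an instant when they meet, which imposes $n$ conditions. We exchange them gradually, over the whole time axis. An equation of Wiener–Hopf type shows that only $p$ linear conditions are needed for such an exchange to lower the total cost.

The results are stated in Sections 2–4 and proved in Sections 5–11.

## 2. Turnpike results

Following Willems [19], we call a continuous $S:R^n\to R^1$ a *storage function* if the *defect*

$$\Delta_S(T_1,T_2,z)=J^f(T_1,T_2,z)+S(x(T_1))-S(x(T_2))$$

is nonnegative for all pairs. The defect is additive in the interval. Let $\mathcal N(f,S)$ be the set of pairs on $R^1$ with $\sup|x|<\infty$ and zero defect on every interval. It is invariant under translations, its elements are minimal, and its periodic elements are exactly the optimal periodic pairs. Put

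$$S_f(y)=\inf\{J^f(0,T,z):T\ge2,\ x(T)=y\},$$

$$\mathcal N(f)=\mathcal N(f,S_f),\qquad H(f)=\{x(0):z\in\mathcal N(f)\}.$$

The following proposition, of a type standard in weak KAM theory, justifies calling $H(f)$ the *turnpike*.

**Proposition 2.1.** *Assume (B1). Then $S_f$ is a locally Lipschitz storage function and $\mathcal N(f)\ne\emptyset$. For all $\epsilon,L,M>0$ there is $l>0$ with the following property. If $J^f(0,T,z)\le M$, then for every $t\in[0,T]$ outside a set of measure at most $l$ there is $\bar z\in\mathcal N(f)$ such that*

$$|x(t+s)-\bar x(s)|\le\epsilon\quad\text{for all }|s|\le L.$$

Our main result is the following.

**Theorem 2.2.** *Assume (B1) and (B2) with index $p$. There exist a smooth compactly supported $p\times(n+m)$ matrix function $\Psi$ and Lipschitz maps $F:R^p\to R^p$, $\Phi:R^p\to R^n$ with the following properties. Put*

$$\ell_z(t)=\int_{R^1}\Psi(s)z(t+s)\,ds.$$

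*Then $z\mapsto\ell_z(0)$ is a bijection of $\mathcal N(f)$ onto a compact set $\Omega\subset R^p$, and*

$$\ell_z'(t)=F(\ell_z(t)),\qquad x(t)=\Phi(\ell_z(t))$$

*for all $z\in\mathcal N(f)$ and $t\in R^1$. The map $\Phi$ is a homeomorphism of $\Omega$ onto $H(f)$, and $H(f)$ has Hausdorff dimension at most $p$.*

We say that $f$ has *property (T)* if $\mathcal N(f)$ consists of the translates of one periodic pair.

**Theorem 2.3.** *Assume (B1) and (B2) with index $p$.*

(i) *If $p\le1$, then $\mu(f)=\min\{f(x,u):Ax+Bu=0\}$. If this minimum is attained at a single point $(x_f,u_f)$, then $f$ has property (T) and $x(t)\to x_f$ for every good pair. Thus (A2) and (A3) of [21] hold.*

(ii) *If $p=2$, there is an optimal periodic pair. If it is nonconstant and unique up to translation, then $f$ has property (T).*

For $2\le r\le\infty$, let $\mathcal V^r$ be the space of $C^r$ functions $V(x)$ on $R^n$ which are bounded together with each derivative of order at most $r$. We give it the topology of uniform convergence of the function and of each of these derivatives. It is a Baire space. The next theorem is a statement of the kind conjectured by Mañé [11].

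**Theorem 2.4.** *Assume (B1) and (B2) with index $p\le2$. There is $\delta>0$ such that, for every $2\le r\le\infty$, the integrand $f+V$ has property (T) for all $V$ in a dense $G_\delta$ subset of $\{V\in\mathcal V^r:\|V\|_{C^2}<\delta\}$.*

Neither the dimension nor the constant can be improved.

**Proposition 2.5.** (i) *Let $p\ge 1$, and let $\Omega\ne\emptyset$ be a compact invariant set of a smooth compactly supported vector field $F$ on $R^p$. For small $\epsilon>0$ there is a problem satisfying (B1) and (B2) with index $p$ such that $H(f)\supset\Omega$ and the optimal periodic trajectories are exactly the periodic solutions of $x'=\epsilon F(x)$ in $\Omega$. In particular, there may be no optimal steady state if $p=2$, and no optimal periodic pair if $p=3$.*

(ii) *If the number $1$ in (1.2) is replaced by any larger number, there is a problem satisfying (B1) and (B2) with index $0$ which has no optimal periodic pair.*

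## 3. Bolza problems and the regions close to the end points

Assume (B1) and (T), and let $\gamma=(x_\gamma,u_\gamma)$ be the periodic pair. Put

$$s_T(y,y')=\inf\{J^f(0,T,z):x(0)=y,\ x(T)=y'\},$$

$$\pi(y)=\inf_{T\ge2}s_T(y,x_\gamma(0)),\qquad \pi_-(y)=\inf_{T\ge2}s_T(x_\gamma(0),y).$$

Fix $a_1>0$. As in [21], let $\mathfrak A$ be the set of lower semicontinuous $h:R^n\times R^n\to[-a_1,\infty)$ which are bounded on bounded sets, and put

$$\phi_h(y_1,y_2)=\pi(y_1)+\pi_-(y_2)+h(y_1,y_2).$$

Denote by $\sigma(g,h,T)$ the infimum in $(P)$ for an integrand $g(t,z)$. The next theorem is the counterpart of Theorems 5.2 and 5.3 of [21], without (A2) and (A3). It applies to every integrand for which Theorem 2.3 or 2.4 gives property (T).

**Theorem 3.1.** *Assume (B1) and (T), and let $h\in\mathfrak A$. Then*

$$\lim_{T\to\infty}[\sigma(f,h,T)-T\mu(f)]=\min\phi_h. \tag{3.1}$$

*Moreover, for all $\epsilon,L_0>0$ there are $\delta>0$ and $L>L_0$ with the following property. Let $T\ge2L$, let $g$ be a Borel function with $|g(t,z)-f(z)|\le\delta(1+|z|^2)$, let $\tilde h\in\mathfrak A$ satisfy $|\tilde h-h|\le\delta$ on the ball of radius $1/\delta$ about the origin, and let*

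$$I^g(0,T,z)+\tilde h(x(0),x(T))\le\sigma(g,\tilde h,T)+\delta.$$

(i) *For every $t\in[L,T-L]$ there is $r\in R^1$ such that $|x(t+s)-x_\gamma(r+s)|\le\epsilon$ for $|s|\le L_0$.*

(ii) *There are a pair $z_1$ on $[0,\infty)$ with zero defect for $-\pi$ and a pair $z_2$ on $(-\infty,0]$ with zero defect for $\pi_-$ such that $(x_1(0),x_2(0))$ minimizes $\phi_h$ and*

$$|x(t)-x_1(t)|\le\epsilon,\qquad |x(T-t)-x_2(-t)|\le\epsilon\quad\text{for }t\in[0,L_0].$$

## 4. Control constraints and infinite-dimensional equations

For stable equations the method needs neither controllability nor smoothness in the control. In this section and in Section 11 we assume the following instead of (B1), (B2) and controllability.

**(C1)** $\mathcal X,\mathcal U,\mathcal Y$ are separable real Hilbert spaces. The operator $A$ generates an exponentially stable $C_0$-semigroup on $\mathcal X$ which is compact for $t>0$, and $B:\mathcal U\to\mathcal X$, $C:\mathcal X\to\mathcal Y$ are bounded. Pairs are mild solutions of (1.1) with measurable controls in a nonempty bounded closed convex set $\mathcal K\subset\mathcal U$. The integrand is

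$$f(x,u)=\tfrac12|u|^2+\varphi(u)+V(Cx),$$

where $\varphi:\mathcal K\to R^1$ is bounded, convex and lower semicontinuous, and $V\in C^1(\mathcal Y)$ has a $\beta$-Lipschitz gradient.

**(C2)** For some $\lambda>0$, $A$ has no eigenvalue on $\operatorname{Re}s=-\lambda$, and

$$\beta\,b_+b_-<1,\qquad b_\pm=\sup_{\operatorname{Re}s=\pm\lambda}\|C(sI-A)^{-1}B\|.$$

By compactness, the spectral projection $P_0$ of $A$ for $\operatorname{Re}s>-\lambda$ has finite rank $p$, and the semigroup has growth bound less than $-\lambda$ on $\ker P_0$ [5, Section V.3]. Let $A_0$ be the restriction of $A$ to $P_0\mathcal X$.

**Theorem 4.1.** *Assume (C1) and (C2). There is a storage function $S$, Lipschitz on bounded sets, such that $\mathcal N(f,S)\neq\emptyset$, every good trajectory $x(t)$ approaches $\{\bar x(0):\bar z\in\mathcal N(f,S)\}$, and the map*

$$\Lambda_0z=\int_{R^1}\frac{e^{-tA_0}P_0Bu(t)}{1+e^{2\lambda t}}\,dt\in P_0\mathcal X\cong R^p$$

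*is injective on $\mathcal N(f,S)$. If $p\le1$, there is an optimal constant pair. If $p=2$, there is an optimal periodic pair.*

For example, let $A$ be the Dirichlet Laplacian on a bounded domain, with eigenvalues $-d_j$. Let $C=I$, and let the control act on any subdomain. Then (1.3) implies (C2). In space dimension at most three, $d_j^2/j\to\infty$ by Weyl's law, so the gaps $d_{j+1}^2-d_j^2$ are unbounded. Hence for every such domain and every $\beta$, the theorem applies with some finite $p$.

## 5. Auxiliary results

In this section only (B1) is assumed, and we write $\mu$, $J$ for $\mu(f)$, $J^f$. The letter $c$ denotes various positive constants. All bounds in this section are uniform under small $C^2$ perturbations of $f$.

By controllability, any $y_0$ can be joined to any $y_1$ in unit time by a *steering pair* $\zeta$, which depends linearly on $(y_0,y_1)$ and satisfies $\sup|\zeta|\le c(|y_0|+|y_1|)$. For arbitrary pairs $z,\zeta$ on $[0,1]$, with $L^2$ norms,

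$$\max|x|\le c\|z\|,\qquad |I^f(0,1,z+\zeta)-I^f(0,1,z)|\le c(1+\|z\|+\|\zeta\|)\|\zeta\|. \tag{5.1}$$

We call a pair, or a family of pairs, *bounded* if the $L^2$ norms over unit intervals are uniformly bounded. Convergence of pairs means locally uniform convergence of states and weak $L^2_{loc}$ convergence of controls. A bounded sequence has a convergent subsequence. Since $f$ is convex in $u$, the functional $I^f$ and the defects are lower semicontinuous along such a subsequence.

**Lemma 5.1.** (a) *There is $c_1$ such that $J(T_1,T_2,z)\ge-c_1$ for all pairs.*

(b) *For each $M$, the pairs on intervals $[0,T]$, $T\ge1$, with $J(0,T,z)\le M$ form a bounded family.*

(c) *On bounded sets the functions $s_T$, $T\ge2$, are uniformly bounded and uniformly Lipschitz.*

*Proof.* We have $-a_0\le\mu\le f(0)$. Choose $\rho$ with $f\ge\mu+1$ for $|x|\ge\rho$. If $x$ never enters the ball $|x|\le\rho$, then $J\ge0$. Otherwise discard the parts before the first visit and after the last one, and close the rest up by a steering pair, whose cost is bounded. The resulting periodic pair has $J\ge0$ over a period. This proves (a).

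In (b), part (a) gives $J\le M+2c_1$ on each unit subinterval, and the claim follows from (B1).

For each $T$ we have $\inf_zJ(0,T,z)\le0$. Otherwise, cutting $[0,\infty)$ into intervals of length $T$ would contradict the definition of $\mu$. Take a pair with $J(0,T,z)\le1$, and move its end states to $y,y'$ by adding steering pairs on the first and last unit intervals. By (b) and (5.1), this bounds $s_T(y,y')$ from above. The same modification of a nearly optimal pair for $s_T(y,y')$ gives the Lipschitz bound. □

*Proof of Proposition 2.1.* We have $S_f(y)=\inf_{T\ge2,\,y'}s_T(y',y)$. For bounded $y$, Lemma 5.1 allows us to restrict $y'$ to a bounded set, so $S_f$ is finite and locally Lipschitz. Concatenation shows that it is a storage function.

Let $T\ge1$ and $J(0,T,z)\le M$. Then $\Delta_{S_f}(0,T,z)\le c(M)$. There is $N\ge L$, independent of $z$ and $T$, such that the asserted $\bar z$ exists whenever $t\in[N,T-N]$ and $\Delta_{S_f}(t-N,t+N,z)\le1/N$. Indeed, otherwise translates of counterexamples with $N\to\infty$ would have a limit point in $\mathcal N(f)$, which is absurd. By Fubini's theorem, the remaining $t$ form a set of measure at most $2N+2N^2c(M)$. Since pairs with $J(0,T,z)\le1$ exist for all $T$, it follows that $\mathcal N(f)\ne\emptyset$. □

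**Lemma 5.2.** *The set $\mathcal N(f)$ is bounded and compact. If $z$ is a pair on a half-line on whose subintervals $J$ is bounded above, then $\operatorname{dist}(x(t),H(f))\to0$ as $|t|\to\infty$.*

*Proof.* Along $z\in\mathcal N(f)$ the functional $J$ is bounded, so $x$ visits the ball $|x|\le\rho$ at arbitrarily large positive and negative times. Between such times $J\le2\max_{|y|\le\rho}|S_f(y)|$. By Lemma 5.1(b), $\mathcal N(f)$ is bounded, and by lower semicontinuity it is closed.

In the second assertion $z$ is bounded and has finite total defect. So all limit points of its translates at infinity lie in $\mathcal N(f)$. □

**Lemma 5.3.** *A minimal pair is locally Lipschitz, after a change of $u$ on a null set. Two elements of $\mathcal N(f)$ with the same $x(0)$ coincide.*

*Proof.* The end state depends linearly and surjectively on the control. Hence on each compact interval the Lagrange multiplier rule gives an absolutely continuous $\eta$ with

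$$\nabla_xf(z)=\eta'+A^T\eta,\qquad \nabla_uf(z)=B^T\eta.$$

By controllability, $z$ determines $\eta$ on every interval. By strong convexity, $u$ is a Lipschitz function of $(x,\eta)$, so $(x,\eta)$ solves an autonomous Lipschitz equation. Therefore $z$ is locally Lipschitz, and minimal pairs which agree on an interval agree everywhere.

If $z_1,z_2\in\mathcal N(f)$ and $x_1(0)=x_2(0)$, their concatenation at $0$ belongs to $\mathcal N(f)$. It is minimal, so it equals both. □

## 6. Auxiliary results for Theorem 2.2

Assume (B1) and (B2), with $C$ injective. Let $\theta\in(0,1)$ bound the supremum in (1.2).

Put $Q_1=Q+C^TC$. Since $f(z)\le f(0)+\langle\nabla f(0),z\rangle+\frac12\langle Q_1z,z\rangle$, assumption (B1) gives $Q_1\ge2aI$. For a controllable system and a positive definite cost the algebraic Riccati equation has a symmetric solution $P$ [1]. This means that, for some matrix $K$ and some invertible $D$,

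$$\langle Q_1z,z\rangle+2\langle Px,Ax+Bu\rangle=|D(u-Kx)|^2\quad\text{for all }z\in R^{n+m}. \tag{6.1}$$

Put $A_K=A+BK$.

**Lemma 6.1.** *The matrix $A_K$ has no eigenvalue on $\operatorname{Re}s=\pm\lambda$ and has exactly $p$ eigenvalues in $|\operatorname{Re}s|<\lambda$.*

*Proof.* For $0\le\tau\le1$, let $\mathcal M_\tau$ be obtained from $\mathcal M$ by replacing $Q$ with $Q+\tau C^TC$. Then

$$\det\mathcal M_\tau(s)=\det\mathcal M(s)\,\det\big(I+\tau C\Gamma(s)C^T\big).$$

These even polynomials all have degree $2n$, and by (1.2) they do not vanish on $\operatorname{Re}s=\pm\lambda$. So each has $2p$ zeros in the strip.

With $\Pi=(I,0)$ and $Z=D(-K,I)$, identity (6.1) gives

$$Q_1+\Pi^TPE(s)+E(-s)^TP\Pi=Z^TZ.$$

Thus row and column operations replace $Q_1$ by $Z^TZ$ in $\mathcal M_1$. The substitution $u=Kx+w$ then shows that $\det\mathcal M_1(s)$ is a nonzero multiple of $\det(sI-A_K)\det(sI+A_K)$. □

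Let $Y\subset R^n$ be the $p$-dimensional spectral subspace of $A_K$ for the strip. Let $\mathcal H_+$, $\mathcal H_-$ and $\mathcal H$ be the Hilbert spaces of pairs on $R^1$ for which the respective norms

$$\|z\|_\pm=\|e^{\mp\lambda t}Cz\|_{L^2},\qquad \|z\|_{\mathcal H}=\|z/\cosh\lambda t\|_{L^2}$$

are finite. Both $\mathcal H_\pm$ embed continuously in $\mathcal H$. Put

$$\Theta_\pm z=e^{\mp\lambda t}D(u-Kx).$$

The function $\hat x=e^{\mp\lambda t}x$ solves $\hat x'=(A_K\mp\lambda I)\hat x+BD^{-1}\Theta_\pm z$, and $A_K\mp\lambda I$ has no imaginary eigenvalue. Hence $\Theta_\pm:\mathcal H_\pm\to L^2(R^1;R^m)$ are isomorphisms. Moreover $\hat x\in H^1$, so for $z^\pm\in\mathcal H_\pm$,

$$e^{\mp\lambda t}x^\pm(t)\to0\quad\text{as }|t|\to\infty. \tag{6.2}$$

Consider the bounded bilinear form

$$q(z^+,z^-)=\int_{R^1}\langle Qz^+,z^-\rangle\,dt\quad\text{on }\mathcal H_+\times\mathcal H_-.$$

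Polarize (6.1) and integrate. The term $\frac d{dt}\langle Px^+,x^-\rangle$ contributes nothing by (6.2), so

$$\langle\Theta_+z^+,\Theta_-z^-\rangle_{L^2}=q(z^+,z^-)+\int_{R^1}\langle Cz^+,Cz^-\rangle\,dt\ \ge\ q(z^+,z^-)-\|z^+\|_+\|z^-\|_-. \tag{6.3}$$

**Lemma 6.2.** *There is a surjective linear isometry $U:\mathcal H_+\to\mathcal H_-$ such that*

$$q(z,Uz)\ge\theta^{-1}\|z\|_+^2\quad\text{for all }z\in\mathcal H_+.$$

*Proof.* Define $\mathcal T:\mathcal H_+\to\mathcal H_-$ by $\langle\mathcal Tz^+,z^-\rangle_-=q(z^+,z^-)$. Let $w\in\mathcal H_-$ and $b=e^{2\lambda t}Cw$, so that $\|e^{-\lambda t}b\|_{L^2}=\|w\|_-$. Apply the bounded Fourier multiplier $\mathcal M(\lambda+i\omega)^{-1}$ to $e^{-\lambda t}(C^Tb,0)$, and multiply the result by $e^{\lambda t}$. This gives real functions $z^+\in\mathcal H_+$ and $\eta$, with $e^{-\lambda t}\eta\in H^1$, such that

$$Qz^++(\eta'+A^T\eta,\ B^T\eta)=C^Tb.$$

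By (1.2) and Plancherel's theorem, $\|z^+\|_+\le\theta\|w\|_-$.

Multiply the last equation by $z^-\in\mathcal H_-$ and integrate. The terms with $\eta$ equal $\frac d{dt}\langle\eta,x^-\rangle$ and integrate to zero. Thus $q(z^+,z^-)=\langle w,z^-\rangle_-$, that is, $\mathcal Tz^+=w$.

Since $\mathcal M(-s)=\mathcal M(s)^T$, the same argument with $-\lambda$ shows that $\mathcal T^*$ is onto. Therefore $\mathcal T$ is invertible and $\|\mathcal T^{-1}\|\le\theta$. The polar factor $U=\mathcal T(\mathcal T^*\mathcal T)^{-1/2}$ satisfies

$$q(z,Uz)=\langle(\mathcal T^*\mathcal T)^{1/2}z,z\rangle_+\ge\theta^{-1}\|z\|_+^2.\qquad\square$$

The next lemma is the main step. It shows that the pairs of the form $z^++Uz^+$ fill a subspace of codimension at most $p$.

**Lemma 6.3.** *There are bounded linear maps $z\mapsto z^+$ from $\mathcal H$ to $\mathcal H_+$ and $\Lambda:\mathcal H\to Y$ such that*

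$$z=z^++Uz^++z^0,\qquad x^0(t)=e^{tA_K}\Lambda z,\quad u^0=Kx^0.$$

*Proof.* The operator $\tilde U=\Theta_-U\Theta_+^{-1}$ is bounded on $L^2$. By (6.3) and Lemma 6.2,

$$\langle\tilde U\phi,\phi\rangle\ge(\theta^{-1}-1)\|\Theta_+^{-1}\phi\|_+^2\ge c\|\phi\|^2.$$

So $I+\tilde U$ is invertible by the Lax–Milgram lemma. Also

$$\|(I+\tilde U)\phi\|^2-\|(I-\tilde U)\phi\|^2=4\langle\tilde U\phi,\phi\rangle\ge c\|(I+\tilde U)\phi\|^2,$$

which shows that $\Xi=(I-\tilde U)(I+\tilde U)^{-1}$ has norm less than $1$.

Given $z\in\mathcal H$, consider the equation

$$e^{\lambda t}\phi+e^{-\lambda t}\tilde U\phi=D(u-Kx). \tag{6.4}$$

For $\psi=(I+\tilde U)\phi$ it reads

$$\psi+\tanh(\lambda t)\,\Xi\psi=D(u-Kx)/\cosh\lambda t.$$

The right side is in $L^2$, and the operator $\tanh(\lambda t)\,\Xi$ has norm less than $1$. Hence (6.4) has a unique solution $\phi\in L^2$, which depends linearly and continuously on $z$.

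Put $z^+=\Theta_+^{-1}\phi$ and $z^0=z-z^+-Uz^+$. By (6.4), $u^0=Kx^0$, so $x^0(t)=e^{tA_K}x^0(0)$. Since $z^0\in\mathcal H$, the vector $x^0(0)$ has no spectral component outside the strip. Put $\Lambda z=x^0(0)\in Y$. This map is bounded by (5.1). □

**Lemma 6.4.** *If $z_1,z_2\in\mathcal N(f)$ and $z_1-z_2=\zeta^++\zeta^-$ with $\zeta^\pm\in\mathcal H_\pm$, then*

$$q(\zeta^+,\zeta^-)\le\|\zeta^+\|_+\|\zeta^-\|_-.$$

*Proof.* Since (1.1) is linear,

$$z_3=z_2+\zeta^+=z_1-\zeta^-,\qquad z_4=z_2+\zeta^-=z_1-\zeta^+$$

are pairs. By (6.2), $x_3-x_2$ and $x_4-x_1$ tend to $0$ as $t\to-\infty$, while $x_3-x_1$ and $x_4-x_2$ tend to $0$ as $t\to\infty$. The defects of $z_1,z_2$ vanish and those of $z_3,z_4$ are nonnegative. Since $x_1,x_2$ are bounded and $S_f$ is continuous,

$$\int_{-T}^T\big[f(z_1)+f(z_2)-f(z_3)-f(z_4)\big]dt\le\Big[S_f(x_1)+S_f(x_2)-S_f(x_3)-S_f(x_4)\Big]_{-T}^{T}\to0 \tag{6.5}$$

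as $T\to\infty$. The integrand on the left equals

$$\langle Q\zeta^+,\zeta^-\rangle+\int_0^1\big\langle\nabla W(Cz_2+rC\zeta^++C\zeta^-)-\nabla W(Cz_2+rC\zeta^+),\,C\zeta^+\big\rangle\,dr.$$

This is at least $\langle Q\zeta^+,\zeta^-\rangle-|C\zeta^+||C\zeta^-|$. The Cauchy–Schwarz inequality completes the proof. □

## 7. Proof of Theorem 2.2

Let $z_1,z_2\in\mathcal N(f)$. By Lemma 5.2, $z=z_1-z_2$ belongs to $\mathcal H$. Decompose it as in Lemma 6.3.

Let $w^+$ vanish for $t<-1$, be the steering pair from $0$ to $\Lambda z$ on $[-1,0]$, and equal $z^0$ for $t>0$. Put $w^-=z^0-w^+$. Since $\Lambda z\in Y$, we have $w^\pm\in\mathcal H_\pm$ and $\|w^\pm\|_\pm\le c|\Lambda z|$.

Apply Lemma 6.4 with $\zeta^+=z^++w^+$ and $\zeta^-=Uz^++w^-$. Together with Lemma 6.2 it gives

$$(\theta^{-1}-1)\|z^+\|_+^2\le c\big(\|z^+\|_+|\Lambda z|+|\Lambda z|^2\big).$$

Hence $\|z^+\|_+\le c|\Lambda z|$, and there is $c_2$ such that

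$$\|z_1-z_2\|_{\mathcal H}\le c_2|\Lambda(z_1-z_2)|\quad\text{for all }z_1,z_2\in\mathcal N(f).$$

Identify $Y$ with $R^p$. By the Riesz theorem, $\Lambda z=\int\Psi_0(t)z(t)\,dt$ with $\Psi_0\cosh\lambda t\in L^2$. Choose a smooth compactly supported $\Psi$ so close to $\Psi_0$ that the corresponding operators on $\mathcal H$ differ by at most $1/(2c_2)$ in norm. Then

$$\|z_1-z_2\|_{\mathcal H}\le2c_2|\ell_{z_1}(0)-\ell_{z_2}(0)|\quad\text{for all }z_1,z_2\in\mathcal N(f). \tag{7.1}$$

So $z\mapsto\ell_z(0)$ is injective on $\mathcal N(f)$. Its image $\Omega$ is compact by Lemma 5.2.

The maps $z\mapsto\ell_z'(0)=-\int\Psi'(t)z(t)\,dt$ and $z\mapsto x(0)$ are bounded and linear on $\mathcal H$. By (7.1), the formulas

$$F(\ell_z(0))=\ell_z'(0),\qquad \Phi(\ell_z(0))=x(0)$$

define Lipschitz maps on $\Omega$. Extend them to Lipschitz maps on $R^p$. Translation invariance of $\mathcal N(f)$ gives the two equations of the theorem for all $t$.

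Finally, $\Phi$ is injective on $\Omega$ by Lemma 5.3, so it is a Lipschitz homeomorphism of $\Omega$ onto $H(f)$. Theorem 2.2 is proved.

## 8. Proofs of Theorems 2.3, 2.4 and Proposition 2.5

*Proof of Theorem 2.3.* The map $z\mapsto\ell_z$ is injective on $\mathcal N(f)$ and commutes with translations. So $z$ is constant or periodic exactly when $\ell_z$ is.

Let $p\le1$. Every solution of $\ell'=F(\ell)$ in $\Omega$ tends to equilibria in $\Omega$ as $t\to\pm\infty$, and these are distinct unless the solution is constant. Hence an optimal constant pair exists, and if it is unique it is the only element of $\mathcal N(f)$. Good trajectories then converge to $x_f$ by Lemma 5.2.

Let $p=2$. We use two facts of Poincaré–Bendixson theory [8, Chapter VII]. A nonempty compact limit set without equilibria is a closed orbit, and the successive intersections of an orbit with a transversal segment are monotone along it. The first fact gives an optimal periodic pair.

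Suppose that this pair is nonconstant and unique up to translation. Then $\Omega$ contains no equilibrium and one closed orbit, which is both limit sets of every orbit in $\Omega$. The intersections of such an orbit with a short transversal to the closed orbit are monotone and have the same limit in both time directions. They therefore coincide, and the orbit is the closed one. □

*Proof of Theorem 2.4.* Choose $\delta$ by Remark 1.2, and let $\mathcal O$ be the corresponding set of integrands $f+V$. Let $f_0\in\mathcal O$, and let $\gamma$ be an optimal periodic pair for $f_0$, with a period $\tau>0$. Choose a smooth $V_1\ge0$ which vanishes exactly on $x_\gamma(R^1)$ and equals $1$ outside a ball. For small $\epsilon>0$ the integrand $f_1=f_0+\epsilon V_1$ lies in $\mathcal O$, and $\mu(f_1)=\mu(f_0)$. Such integrands $f_1$ are dense in $\mathcal O$.

We claim that for every storage function $S$ of $f_1$, each $z\in\mathcal N(f_1,S)$ is a translate of $\gamma$. With the defect computed for $f_0$, we have

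$$\Delta_{S_{f_0}}(T_1,T_2,z)+\epsilon\int_{T_1}^{T_2}V_1(x)\,dt=\big[(S-S_{f_0})(x(t))\big]_{T_1}^{T_2}.$$

The right side is bounded, so $V_1(x(\cdot))$ is integrable. Thus $x(t)$ approaches $x_\gamma(R^1)$ along some sequences $t\to\pm\infty$. On that curve $S-S_{f_0}$ is constant, because $\gamma$ has zero defect for both functions. It follows that both terms on the left vanish identically. So $z\in\mathcal N(f_0)$ and $x(0)\in x_\gamma(R^1)$, and Lemma 5.3 proves the claim.

For each $j\ge1$ there is an open neighborhood $\mathcal O(f_1,j)\subset\mathcal O$ of $f_1$ with the following property: if $g\in\mathcal O(f_1,j)$ and $z\in\mathcal N(g)$, then on $[0,\tau]$ the function $x$ is within $1/j$ of a translate of $x_\gamma$. Otherwise take counterexamples $g_k\to f_1$ and $z_k\in\mathcal N(g_k)$. Then $\mu(g_k)\to\mu(f_1)$. By the uniform bounds of Section 5, along a subsequence $S_{g_k}$ converges locally uniformly to a storage function $S$ of $f_1$, and $z_k$ converges to an element of $\mathcal N(f_1,S)$. This contradicts the claim.

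The set $\bigcap_j\bigcup_{f_1}\mathcal O(f_1,j)$ is a dense $G_\delta$ subset of $\mathcal O$. Let $g$ belong to it, and let $\bar z\in\mathcal N(g)$ be periodic (Theorem 2.3). For every $z\in\mathcal N(g)$ and every $j$, the point $x(0)$ is within $2/j$ of the compact curve $\bar x(R^1)$. So it lies on this curve, and by Lemma 5.3, $z$ is a translate of $\bar z$. □

*Proof of Proposition 2.5.* (i) Take $n=m=p$, $A=0$ and $B=I$. Let $V\ge0$ be smooth, vanish exactly on $\Omega$ and equal $|x|^2$ outside a ball. Let $\chi:R^p\to[0,1]$ be smooth, compactly supported and equal to $1$ on the unit ball. Put

$$f(x,u)=\tfrac12|u-\epsilon\chi(u)F(x)|^2+V(x).$$

For small $\epsilon$, Example 1.1 and Remark 1.2 give (B1) and (B2) with index $p$. Also $f\ge0$, with equality exactly when $x\in\Omega$ and $u=\epsilon F(x)$. So $\mu(f)=0$, and the optimal periodic pairs are as stated. Moreover $S_f=0$ on $\Omega$, which gives $\Omega\subset H(f)$. For the last assertion take a closed orbit in $R^2$, or a torus with an irrational flow in $R^3$.

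(ii) Take $n=m=4$, $B=I$ and $A$ skew-symmetric with eigenvalues $\pm i,\pm i\sqrt2$. Let $V$ be as above, vanishing exactly on an invariant two-dimensional torus of $e^{tA}$, and let $f=\frac12|u|^2+\epsilon V(x)$. Then $\mu(f)=0$ and no periodic pair has zero cost.

Write $f=\frac12|z|^2+(\epsilon V(x)-\frac12|x|^2)$. This has the form required in (B2), with $Q=I$ and $C=(1+c\epsilon)^{1/2}(I,0)$. We find

$$\det\mathcal M(s)=\pm\det\big(I-(sI-A)^2\big),\qquad C\Gamma(s)C^T=(1+c\epsilon)\big(I-(sI-A)^2\big)^{-1}.$$

For $\lambda<1$ the index is $0$, and the supremum in (1.2) is at most $(1+c\epsilon)/(1-\lambda^2)$. This tends to $1$ as $\epsilon,\lambda\to0$. □

## 9. Auxiliary results for Theorem 3.1

Assume (B1) and (T). Let $\tau>0$ be a period of $\gamma$ and put $y_*=x_\gamma(0)$. By Lemma 5.1, $\pi$ and $\pi_-$ are locally Lipschitz and tend to infinity at infinity, so $\phi_h$ attains its minimum. Concatenation shows that $-\pi$ and $\pi_-$ are storage functions. Both vanish at $y_*$, and $\gamma$ has zero defect for every storage function. Therefore

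$$\pi_-=-\pi=S_f-S_f(y_*)\quad\text{on }H(f). \tag{9.1}$$

The next lemma is an analogue of Fathi's convergence theorem [6].

**Lemma 9.1.** *As $T\to\infty$, $s_T(y,y')\to\pi(y)+\pi_-(y')$ uniformly on bounded sets.*

*Proof.* By Lemma 5.1(c), it suffices to prove pointwise convergence. By Proposition 2.1, a nearly optimal pair for $s_T(y,y')$ passes at some time $t$ within $o(1)$ of $H(f)$. Since

$$J(0,T,z)\ge\pi(y)-\pi(x(t))+\pi_-(y')-\pi_-(x(t)),$$

the lower estimate follows from (9.1).

For the upper estimate it suffices, by concatenation, to show that $s_T(y_*,y_*)\to0$. For $|\epsilon|\le1$, add to $\gamma$ on $[t,t+1]$ the steering pair from $0$ to $x_\gamma(t+1+\epsilon)-x_\gamma(t+1)$. The defect of the resulting pair $\gamma_\epsilon$ is

$$d(\epsilon)=J(t,t+1,\gamma_\epsilon)-J(t,t+1+\epsilon,\gamma).$$

By Lemma 5.3 and (B1), $d$ has a Lipschitz derivative, uniformly in $t$. Since $d\ge0$ and $d(0)=0$, we get $d(\epsilon)\le c\epsilon^2$.

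For large $T$, choose $r\in[0,\tau)$ with $T+r\in\tau\mathbb Z$, and let $k=\lfloor T\rfloor$. Starting at $y_*$, make $k$ such steps with $\epsilon=r/k$, and then follow $\gamma$ for time $T-k$. This is a loop at $y_*$ of duration $T$ with $J\le c\tau^2/k$. □

**Lemma 9.2.** *A bounded minimal pair on a half-line approaches $H(f)$. A bounded minimal pair on $R^1$ is a translate of $\gamma$.*

*Proof.* For a minimal pair, $J(T_1,T_2,z)=s_{T_2-T_1}(x(T_1),x(T_2))$. So the first assertion follows from Lemmas 5.1(c) and 5.2. For a pair on $R^1$, Lemma 9.1 gives

$$\Delta_{S_f}(-T,T,z)=(\pi+S_f)(x(-T))+(\pi_--S_f)(x(T))+o(1).$$

This tends to $0$ by (9.1). Hence $z\in\mathcal N(f)$. □

## 10. Proof of Theorem 3.1

We have $\sigma(f,h,T)-T\mu=\inf(s_T+h)$. By Lemma 5.1 the infimum can be restricted to a bounded set independent of $T\ge2$. So (3.1) follows from Lemma 9.1.

Suppose that the rest of the theorem is false. Then for $\delta=1/k$ and $L=k$, with $k$ large, there are data $T_k,g_k,h_k$ and pairs $z^k$ which satisfy the hypotheses and violate (i) or (ii).

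*Step 1: the pairs $z^k$ form a bounded family.* For large $k$ we have $\frac a2|z|^2-c\le g_k(t,z)\le c(1+|z|^2)$. Choose $\rho_1$ such that

$$g_k(t,z)\ge g_k(t,0)+1+\tfrac a4|z|^2\quad\text{for }|x|\ge\rho_1.$$

Comparison with the zero pair shows that, for large $k$, $x^k$ visits the ball $|x|\le\rho_1$. Let $t_1$ and $t_2$ be its first and last visits. On $[0,t_1]$ replace $z^k$ by the restriction of the pair which vanishes up to time $t_1-1$ and then steers to $x^k(t_1)$. Proceed symmetrically on $[t_2,T_k]$. The new end states lie in a fixed ball, and $h_k\ge-a_1$. Therefore

$$\int_{[0,t_1]\cup[t_2,T_k]}\big(1+\tfrac a4|z^k|^2\big)\,dt\le c.$$

If $r_1$ and $r_2\ge r_1+2$ are two visits, compare $z^k$ on $[r_1,r_2]$ with the pair which steers to $0$, rests there and steers to $x^k(r_2)$. This gives

$$\int_{r_1}^{r_2}\big[g_k(t,z^k)-g_k(t,0)\big]\,dt\le c.$$

The last inequality bounds the length of every excursion from the ball. It also gives $\int_{r_1}^{r_2}|z^k|^2dt\le c(r_2-r_1)$. Together these estimates prove the claim.

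*Step 2: assertion (i).* On bounded families of pairs, $I^{g_k}-I^f\to0$ uniformly over intervals of bounded length. Any limit $z$ of translates of the $z^k$ is therefore minimal for $f$. Indeed, a competitor of $z$ on an interval of length at least $2$ becomes a competitor of $z^k$ after adding steering pairs of size $o(1)$. We then pass to the limit using (5.1) and lower semicontinuity.

If (i) failed at times $t_k\in[k,T_k-k]$ for infinitely many $k$, a limit point of $z^k(t_k+\cdot)$ would contradict Lemma 9.2. So (i) holds for all large $k$.

*Step 3: assertion (ii).* Along a subsequence, $z^k\to z_1$ on $[0,\infty)$ and $z^k(T_k+\cdot)\to z_2$ on $(-\infty,0]$. Both limits are bounded and minimal, so they approach $H(f)$.

Fix $y_1,y_2$ and $l\ge2$. Replace $z^k$ on $[0,l]$ by a nearly optimal pair for $f$ from $y_1$ to $x^k(l)$, and on $[T_k-l,T_k]$ by one from $x^k(T_k-l)$ to $y_2$. Letting $k\to\infty$ and using the lower semicontinuity of $h$, we obtain

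$$J(0,l,z_1)+J(-l,0,z_2)+h(x_1(0),x_2(0))\le s_l(y_1,x_1(l))+s_l(x_2(-l),y_2)+h(y_1,y_2).$$

By Lemma 9.1, as $l\to\infty$ this becomes

$$\begin{aligned}&\Delta_{-\pi}(0,l,z_1)+\Delta_{\pi_-}(-l,0,z_2)+\phi_h(x_1(0),x_2(0))\\&\qquad\le\phi_h(y_1,y_2)+(\pi+\pi_-)(x_1(l))+(\pi+\pi_-)(x_2(-l))+o(1).\end{aligned}$$

By (9.1) the right side tends to $\phi_h(y_1,y_2)$. Take for $(y_1,y_2)$ a minimizer of $\phi_h$. Then both defects vanish identically and $(x_1(0),x_2(0))$ is a minimizer. So (ii) holds for all large $k$ in the subsequence. This contradiction proves Theorem 3.1.

## 11. Proof of Theorem 4.1

*Step 1: a storage function.* Let $\sigma(y,T)$ be the infimum of $I^f(0,T,z)$ over pairs with $x(0)=y$. Using the same control from two initial states, we see from exponential stability that $\sigma(\cdot,T)$ is Lipschitz on bounded sets, uniformly in $T$. The states reachable from $0$ form a bounded set, so

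$$|\sigma(0,T+T')-\sigma(0,T)-\sigma(0,T')|\le c.$$

By Fekete's lemma, $|\sigma(0,T)-T\bar\mu|\le c$ for some $\bar\mu$. Hence $\mu(f)\ge\bar\mu$. Concatenating nearly optimal pieces of length $T$ gives $\mu(f)\le\bar\mu+c/T$, so $\mu(f)=\bar\mu$. It follows that

$$S(y)=\sup_{T\ge0}\,[T\mu(f)-\sigma(y,T)]$$

is a storage function which is Lipschitz on bounded sets.

A pair on $R^1$ with bounded state is determined by its control, through

$$x(t)=\int_{-\infty}^te^{(t-s)A}Bu(s)\,ds.$$

The controls form a compact metrizable space for weak $L^2_{loc}$ convergence, on which translations act continuously. If $u_k\to u$, then $x_k(t)\to x(t)$ in norm for each $t$. This is because $x_k(t-\epsilon)$ converges weakly, $e^{\epsilon A}$ is compact, and $|x_k(t)-e^{\epsilon A}x_k(t-\epsilon)|\le c\epsilon$. Thus defects are lower semicontinuous and $\mathcal N(f,S)$ is compact.

A nearly optimal pair for $\sigma(0,k^2)$ has bounded defect, and so has defect $O(1/k)$ on some subinterval of length $k$. Centering these subintervals and passing to a limit gives an element of $\mathcal N(f,S)$. Similarly, a good pair has finite total defect, so all limit points of its translates at infinity lie in $\mathcal N(f,S)$.

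*Step 2: injectivity.* Let $z_1,z_2\in\mathcal N(f,S)$ with $\Lambda_0z_1=\Lambda_0z_2$. Put

$$w=\frac{u_1-u_2}{2\cosh\lambda t},\qquad v^\pm=e^{\pm\lambda t}w,\qquad \xi^\pm(t)=\int_{-\infty}^te^{(t-s)A}Bv^\pm(s)\,ds,$$

$$z_3=z_2+(\xi^+,v^+),\qquad z_4=z_2+(\xi^-,v^-).$$

The controls $u_3,u_4$ are convex combinations of $u_1,u_2$ with complementary weights. So they take values in $\mathcal K$, and $\varphi(u_3)+\varphi(u_4)\le\varphi(u_1)+\varphi(u_2)$. Also $\xi^+(t)\to0$ as $t\to-\infty$ and $\xi^-(t)\to0$ as $t\to\infty$. Hence (6.5) holds with $S$ in place of $S_f$. Since $\langle v^+,v^-\rangle=|w|^2$, the computation in Lemma 6.4 gives

$$\|w\|_{L^2}^2\le\beta\int_{R^1}|C\xi^+||C\xi^-|\,dt. \tag{11.1}$$

Put $G(s)=C(sI-A)^{-1}B$. The function $e^{-\lambda t}C\xi^+$ is the convolution of $w$ with an exponentially decaying kernel whose Fourier transform is $G(\lambda+i\omega)$. So its $L^2$ norm is at most $b_+\|w\|_{L^2}$.

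The equality $\Lambda_0z_1=\Lambda_0z_2$ says that $\int_{R^1}e^{-sA_0}P_0Bv^-(s)\,ds=0$. Therefore

$$P_0\xi^-(t)=-\int_t^\infty e^{(t-s)A_0}P_0Bv^-(s)\,ds.$$

Thus $e^{\lambda t}C\xi^-$ is the convolution of $w$ with the kernel

$$e^{\lambda t}Ce^{tA}(I-P_0)B\quad(t>0),\qquad -e^{\lambda t}Ce^{tA_0}P_0B\quad(t<0).$$

This kernel decays exponentially and has Fourier transform $G(-\lambda+i\omega)$. So $\|e^{\lambda t}C\xi^-\|_{L^2}\le b_-\|w\|_{L^2}$. Now (11.1) gives $\|w\|^2\le\beta b_+b_-\|w\|^2$. By (C2), $w=0$ and $z_1=z_2$.

*Step 3: the cases $p\le2$.* The kernel of $\Lambda_0$ and its derivative decay exponentially. So $\ell_z(t)=\Lambda_0(z(t+\cdot))$ is of class $C^1$, and $\ell_z(0)$ and $\ell_z'(0)$ depend continuously on $z$. By Step 2 and compactness, $\ell_z'=F(\ell_z)$ for a continuous map $F$ on $\Lambda_0(\mathcal N(f,S))$.

By Birkhoff's recurrence theorem there are $z\in\mathcal N(f,S)$ and $t_k\to\infty$ with $z(t_k+\cdot)\to z$. Then $\ell_z(t_k+\cdot)\to\ell_z$ locally uniformly. By Step 2, $\ell_z$ is injective if $z$ is not periodic, and it traces a simple closed curve if $z$ is periodic and nonconstant. A line contains neither an injective recurrent curve nor a simple closed curve. So $z$ is constant if $p\le1$.

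Let $p=2$ and suppose that $z$ is not periodic. After a translation, $\ell_z'(0)\neq0$. Take a short segment through $\ell_z(0)$ orthogonal to $\ell_z'(0)$. Since $F$ is continuous, $\ell_z$ crosses it only transversally and always in the same direction. As in the classical proof, the Jordan curve theorem shows that the successive crossing points of the injective curve $\ell_z$ are strictly monotone along the segment. But recurrence gives arbitrarily late crossings which tend to $\ell_z(0)$. This contradiction shows that $z$ is periodic. Theorem 4.1 is proved.

## References

[1] B. D. O. Anderson and J. B. Moore, *Linear Optimal Control*, Prentice-Hall, Englewood Cliffs, NJ, 1971.

[2] Z. Artstein and I. Bright, *Periodic optimization suffices for infinite horizon planar optimal control*, SIAM J. Control Optim. **48** (2010), 4963–4986.

[3] F. Colonius, *Optimal periodic control: a scenario for local properness*, SIAM J. Control Optim. **26** (1988), no. 2.

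[4] J. Du, X. Su and P. Thieullen, *$C^2$-generic periodicity and hyperbolicity of Aubry sets*, preprint, arXiv:2612.20702, 2026.

[5] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, New York, 2000.

[6] A. Fathi, *Sur la convergence du semi-groupe de Lax–Oleinik*, C. R. Acad. Sci. Paris Sér. I Math. **327** (1998), 267–270.

[7] F. Forni and R. Sepulchre, *Differential dissipativity theory for dominance analysis*, IEEE Trans. Automat. Control **64** (2019), 2340–2351.

[8] P. Hartman, *Ordinary Differential Equations*, Wiley, New York, 1964.

[9] W. D. Kalies, J. Kwapisz, J. B. VandenBerg and R. C. A. M. VanderVorst, *Homotopy classes for stable periodic and chaotic patterns in fourth-order Hamiltonian systems*, Comm. Math. Phys. **214** (2000), 573–592.

[10] A. Leizarowitz and V. J. Mizel, *One dimensional infinite horizon variational problems arising in continuum mechanics*, Arch. Rational Mech. Anal. **106** (1989), 161–194.

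[11] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity **9** (1996), 273–310.

[12] M. Marcus and A. J. Zaslavski, *The structure and limiting behavior of locally optimal minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire **19** (2002), 343–370.

[13] J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. **207** (1991), 169–207.

[14] A. Mielke, *Hamiltonian and Lagrangian Flows on Center Manifolds*, Lecture Notes in Math. 1489, Springer, Berlin, 1991.

[15] M. Miklavčič, *A sharp condition for existence of an inertial manifold*, J. Dynam. Differential Equations **3** (1991), 437–456.

[16] R. A. Smith, *The Poincaré–Bendixson theorem for certain differential equations of higher order*, Proc. Roy. Soc. Edinburgh Sect. A **83** (1979), 63–79.

[17] E. Trélat and E. Zuazua, *The turnpike property in finite-dimensional nonlinear optimal control*, J. Differential Equations **258** (2015), 81–114.

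[18] E. Trélat and E. Zuazua, *Turnpike in optimal control and beyond: a survey*, preprint, arXiv:2503.20342, 2025.

[19] J. C. Willems, *Dissipative dynamical systems. I. General theory*, Arch. Rational Mech. Anal. **45** (1972), 321–351.

[20] A. J. Zaslavski, *Turnpike Theory of Continuous-Time Linear Optimal Control Problems*, Springer, Cham, 2015.

[21] A. J. Zaslavski, *Bolza optimal control problems with linear equations and nonconvex integrands on large intervals*, Pure Appl. Funct. Anal. **2** (2017), 153–182.
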